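\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage{amssymb,mathtools,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{A}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\L{\mathcal L}
\def\M{\mathcal M}
\def\X{\mathcal X}
\def\O{\mathcal O}
\def\W{\mathcal W}
\def\Cc{\mathcal C}
\def\Gg{\mathsf G}
\def\pp{\mathfrak p}
\def\de{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{Infinitely deep and wide mixtures of quantum experts: explicit dynamics and global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a uniform mixture of $N$ quantum circuits, each made of $L$ layers of a fixed form on a fixed number of qubits, with inputs in a finite set. The parameters are initialized uniformly and trained by gradient flow on the quadratic loss. We assume that the Lie algebra of the layers contains either the initial state or the observable, which in the second case must have eigenvalues $\pm1$. If the layers generate a disconnected group, $L$ runs over the multiples of a fixed integer. We prove that, as $N,L\to\infty$ at any relative speed, the training converges to an explicit flow in which all the experts undergo one common imaginary-time evolution. For every training set this flow converges to a global minimum of the loss, without noise, regularization or hypotheses on the tangent kernel. For almost every vector of labels, the approximation is uniform in time when $\log N=o(L)$. If in addition the best fit lies in the relative interior of the attainable outputs, the time-uniform error is $O(N^{-1/2}+L^{-1/2})$ for all $N$ and $L$. The constants depend on the architecture and on the data.
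\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A quantum neural network generates a function by measuring an observable at the end of a parametric quantum circuit. In supervised learning, the parameters are adjusted by gradient methods so that this function fits a set of examples $(x_j,y_j)$, $j=1,\dots,n$. The loss is not convex in the parameters, and a basic problem is to determine when the training succeeds.

The problem is well understood in the lazy regime. Under suitable hypotheses, a circuit with many qubits trains like a linear model and converges to a Gaussian process \cite{GD}. Its features do not change during training, and for Clifford encodings its mean prediction can be computed classically \cite{NTK}. To leave this regime, Ref.~\cite{MPD} considers the mixture of experts
\begin{equation}\label{moe}
F(\Theta,x)=\frac1N\sum_{i=1}^Nf(\theta^i,x),\qquad \L(\Theta)=\frac12\sum_{j=1}^n\big(F(\Theta,x_j)-y_j\big)^2,
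\end{equation}
where $f$ is generated by a quantum circuit. It proves a mean-field limit as $N\to\infty$, for a fixed circuit and a bounded training time, and Ref.~\cite{CLT} studies the fluctuations around this limit. Both works leave open the joint limit of infinite depth and width and the validity of the approximation for infinite time. Neither determines whether the limiting flow minimizes the loss.

The classical mean-field theory does not settle these questions. The global optimality theorems of \cite{CB,PPP} are conditional on the convergence of the flow, and they rely on unbounded weights, which \eqref{moe} does not have. The time-uniform bounds of \cite{GB} assume a decay rate for the limiting loss. Unconditional results are available for networks with quadratic activation, see \cite{MBB}.

Large depth has been studied for a single circuit. For circuits with frozen Haar-random gates, Refs.~\cite{YCW,YCCW} identify the limiting dynamics as a Riemannian gradient flow. For the quadratic loss, Ref.~\cite{YCCW} proves convergence for one example, and for several examples under the hypothesis that the evolving kernel stays bounded below. Ref.~\cite{WL} derives the limit on bounded time intervals for one-qubit signal processing circuits, where well separated examples decouple. A general convergence theorem for a single circuit is impossible, because it can be trapped with probability bounded away from zero however deep it is (Example~\ref{ex:width}).

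In this paper we show that, under an algebraic assumption, depth and width together remove these traps.

\subsection{Our results}
Each expert has $L$ layers of the same form, with independent parameters. Our assumption, A\ref{A1}, requires the Lie algebra of the layers to contain the initial state, or to contain the observable when this has eigenvalues $\pm1$. For instance, it holds for every data encoding whenever the circuit ends with the measurement of a Pauli string that also generates one of the trainable gates. An expert is then described by a projector $P$ in a compact manifold $\M$ that does not depend on $L$, and its output is $\tr(R_xP)$ for a Hermitian matrix $R_x$. The following statement summarizes Theorems~\ref{thm:limit}, \ref{thm:global} and~\ref{thm:uniform}.

\begin{thm}\label{thm:informal}
Fix a finite set of inputs, a layered architecture satisfying A\ref{A1}, and a training set. If the layers generate a group with $l_0$ connected components, let $L$ be a multiple of $l_0$. Initialize the parameters uniformly and train them by $\dot\Theta_t=-\frac NL\nabla\L(\Theta_t)$. Let $A\cdot P$ be the projector onto the range of $AP$, let $\nu$ be the uniform measure on $\M$, and define
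\begin{equation}\label{ode}
F_t(x)=\int\tr\big(R_x\,(A_t\cdot P)\big)\de\nu(P),\qquad
\dot A_t=\sum_{j=1}^n\big(y_j-F_t(x_j)\big)\,\overline Q(R_{x_j})\,A_t,\qquad A_0=1,
\end{equation}
where $\overline Q$ is the linear map \eqref{Qbar}. Then:
\begin{itemize}
\item[(I)] On bounded time intervals, $F(\Theta_t,\cdot)$ converges to $F_t$ as $N,L\to\infty$, at rate $N^{-1/2}+L^{-1/2}$.
\item[(II)] For every vector of labels, $F_t$ converges as $t\to\infty$. Its loss tends to the infimum $\L^*$ of the loss over all such mixtures, of any depth and width. Moreover, $\E\L(\Theta_t)\to\L^*$ as $N,L,t\to\infty$ in any way.
\item[(III)] For all labels outside a closed set of Lebesgue measure zero,
\[
\E\sup_{t\ge0}\max_x|F(\Theta_t,x)-F_t(x)|\longrightarrow0\qquad\text{as }N,L\to\infty\text{ with }\log N=o(L).
\]
If in addition the best fit lies in the relative interior of the set of attainable outputs, the left-hand side is at most $C(N^{-1/2}+L^{-1/2})$ for all $N$ and $L$.
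\end{itemize}
\end{thm}

The factor $1/L$ only rescales the time of the flow of \cite{MPD}. Item (II) is the main result. It covers labels that are far from the initial output, labels that cannot be fitted, and degenerate kernels. The theorem is asymptotic at a fixed number of qubits, and we make no claim of computational efficiency.

The proof of (II) rests on the fact that the limiting law of the experts stays in the finite-dimensional family of images of $\nu$ under the maps $P\mapsto A\cdot P$. The underlying linearization of Riccati equations is classical \cite{HM}, and similar reductions are known for coupled oscillators \cite{MMS,Lohe}. The closure of this family is a Furstenberg compactification \cite{BG}. The difficulty is that the family is not compact and the flow can approach its boundary, where non-optimal stationary points lie. We show that every curve of the family that is definable in an o-minimal structure has finite Wasserstein length. This lets us adapt an argument of Kurdyka \cite{Kur} and prove that the flow converges. Optimality then follows from the growth of the solutions of a linear equation, an idea also used for quadratic networks \cite{BC}. For (III) we must in addition control, for infinite time, the few experts that remain near saddle points.

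Section~\ref{sec:prelim} introduces the model and the tools. Sections~\ref{sec:limit}, \ref{sec:global} and~\ref{sec:uniform} prove (I), (II) and (III), respectively. Section~\ref{sec:examples} gives an application to learning and two counterexamples, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Training data and experts}
Let $\X$ be a finite set of inputs. The training set consists of $x_1,\dots,x_n\in\X$, not necessarily distinct, and of $y=(y_1,\dots,y_n)\in\R^n$. A \emph{layer} on $m$ qubits is a unitary operator
\[
B(\vartheta,x)=e^{-i\vartheta_1G_1(x)/2}\cdots e^{-i\vartheta_pG_p(x)/2}\,V(x),\qquad\vartheta\in\R^p,
\]
where $V(x)$ is unitary and the $G_k(x)$ are Hermitian with $G_k(x)^2=1$. Fixed gates placed between the rotations can be moved to the right by conjugating the generators. In particular, a product of layers and the inverse of a layer are again layers. Given unitaries $V_{\rm in}(x)$, $V_{\rm out}(x)$ and an observable $\O$ of operator norm at most $1$, the expert of depth $L$ is
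\[
f(\theta,x)=\langle0^m|U^\dagger\O\,U|0^m\rangle,\qquad U=V_{\rm out}(x)B(\vartheta^1,x)\cdots B(\vartheta^L,x)V_{\rm in}(x).
\]
It is $2\pi$-periodic in each of the $pL$ components of $\theta=(\vartheta^1,\dots,\vartheta^L)$. The initial parameters of all the experts are independent and uniform on $[0,2\pi)$, and they evolve by
\begin{equation}\label{flow}
\dot\Theta_t=-\frac NL\,\nabla\L(\Theta_t).
\end{equation}
The letters $C,c$ denote positive constants that may depend on the architecture and on the training set, but not on $N$, $L$ or $t$. We write $\W_1,\W_2$ for the Wasserstein distances. On a compact space, $\W_1\le\W_2\le C\W_1^{1/2}$.

\subsection{The group of the layers}
Bold letters denote direct sums over the inputs, as in $\mathbf B(\vartheta)=\bigoplus_{x}B(\vartheta,x)$, and act on $\mathcal K=\bigoplus_x(\mathbb C^2)^{\otimes m}$. We set $\mathbf U(\theta)=\mathbf B(\vartheta^1)\cdots\mathbf B(\vartheta^L)$. Let $\Gg$ be the compact group generated by the $\mathbf B(\vartheta)$ and by the phases $\bigoplus_xe^{i\varphi_x}$. It contains $\mathbf V$ and every rotation $e^{-it\mathbf G_k}$. We describe its Lie algebra by the space
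\[
\pp=\{X=X^\dagger:\ e^{itX}\in\Gg\text{ for all }t\in\R\},
\]
with the Hilbert--Schmidt product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

The components of $\Gg$ form a cyclic group, of some order $l_0$, generated by the class of $\mathbf V$. Products of layers and phases are dense in $\Gg$, because a closed subsemigroup of a compact group is a group. Those whose number of layers is divisible by $l_0$ are dense in the identity component. Hence merging $l_0$ layers into one makes $\Gg$ connected and leaves $\pp$ unchanged. \emph{From now on $\Gg$ is connected.}

Let $|\psi_x\rangle=V_{\rm in}(x)|0^m\rangle$ and $\O_x=V_{\rm out}(x)^\dagger\O\,V_{\rm out}(x)$. Except in Example~\ref{ex:A1}, we assume the following.

\begin{ass}\label{A1}
Either \textup{(a)} $\bigoplus_x|\psi_x\rangle\langle\psi_x|\in\pp$, or \textup{(b)} $\O$ has spectrum $\{-1,1\}$ and $\bigoplus_x\O_x\in\pp$.
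\end{ass}

Suppose that the $G_k$ do not depend on $x$. Then (b) holds if $V_{\rm out}=1$ and $\O\ne\pm1$ is one of the $G_k$. Suppose further that the $iG_k$ generate $\mathfrak{su}(2^m)$. Then (a) holds for every observable if $V_{\rm in}$ does not depend on $x$, and (b) holds for every observable with spectrum $\{-1,1\}$ if $V_{\rm out}$ does not depend on $x$. In all three cases $V(x)$ is arbitrary, so data re-uploading is allowed.

In both cases of A\ref{A1} we can write
\begin{equation}\label{normal}
f(\theta,x)=\tr\big(R_xP(\theta)\big),\qquad P(\theta)=\mathbf U(\theta)P_\circ\mathbf U(\theta)^\dagger,\qquad P_\circ\in\pp\text{ a projector}.
\end{equation}
In case (a), take $P_\circ=\bigoplus_x|\psi_x\rangle\langle\psi_x|$, and let $R_x$ be $\O_x$ in the block $x$ and zero elsewhere. In case (b), replace $\mathbf U$ by the layered circuit $\mathbf U^\dagger$, which has the same group. Then take $P_\circ=\bigoplus_x(1+\O_x)/2$, and let $R_x$ be $2|\psi_x\rangle\langle\psi_x|-1/\dim\ker(\O-1)$ in the block $x$.

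The projectors $P(\theta)$ belong to the connected orbit $\M=\{gP_\circ g^\dagger:g\in\Gg\}\subset\pp$, whose invariant probability measure we call $\nu$. We replace each $R_x$ by its orthogonal projection on $\pp$, which does not change $f$. For $P\in\M$, $r\in\R^n$ and a probability measure $\mu$ on $\M$, set
\[
\phi(P)=\big(\tr(R_{x_j}P)\big)_{j=1}^n,\quad h_r(P)=r\cdot\phi(P),\quad\phi(\mu)=\int\phi\de\mu,\quad\L(\mu)=\tfrac12|y-\phi(\mu)|^2.
\]
The set of attainable outputs is the convex hull $\Cc$ of $\phi(\M)$. The \emph{best fit} $y^*$ is the point of $\Cc$ closest to $y$. We set $r^*=r^*(y)=y-y^*$ and $\L^*=\frac12|r^*|^2$. A point $v\in\Cc$ equals $y^*$ if and only if it maximizes over $\Cc$ the scalar product with $y-v$.

\subsection{Imaginary-time evolution}
For $P\in\M$, let $J_P=i[P,\cdot]$. Since $P\in\pp$, this is an antisymmetric operator on $\pp$ that preserves every ideal, and its range is $T_P\M$. Since $P$ is a projector, $J_P^3=-J_P$. Therefore the orthogonal projection of $H\in\pp$ on $T_P\M$ is
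\[
\xi_H(P)=-J_P^2H=HP+PH-2PHP.
\]
If $A$ is invertible and the columns of $Z$ form a basis of the range of $P$, then $A\cdot P=AZ(Z^\dagger A^\dagger AZ)^{-1}Z^\dagger A^\dagger$. Differentiating this formula gives
\begin{equation}\label{riccati}
\dot A_t=H_tA_t\quad\Longrightarrow\quad\frac{\mathrm d}{\mathrm dt}(A_t\cdot P)=\xi_{H_t}(A_t\cdot P).
\end{equation}
Hence the complexification $\Gg_{\mathbb C}=\Gg\exp(\pp)$ acts on $\M$. Fix a maximal commutative subspace $\mathfrak a\subset\pp$. Every element of the group $\Gg_{\mathbb C}$ has the form $ge^Yg'$ with $g,g'\in\Gg$ and $Y\in\mathfrak a$ \cite{Knapp}.

Let $z(P)$ be the exterior product of an orthonormal basis of the range of $P$. It is a unit vector, defined up to a phase. Let $W$ be the span of the vectors $z(P)$ with $P\in\M$, so that $z$ embeds $\M$ in the projective space of $W$. We write $\hat A$ for the action of $A\in\Gg_{\mathbb C}$ on $W$, and $\hat H$ for the Hermitian generator of the action of $e^{tH}$. For $z=z(P)$,
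\begin{equation}\label{plucker}
z(A\cdot P)=\frac{\hat Az}{|\hat Az|},\qquad\langle z,\hat Hz\rangle=\tr(HP),\qquad\|\xi_H(P)\|^2=2\Var_z(\hat H),
\end{equation}
where $\Var_z(\hat H)=|\hat Hz|^2-\langle z,\hat Hz\rangle^2$. The last identity is the derivative of the second one along $e^{tH}\cdot P$.

For $v\in W\setminus\{0\}$, the function $|\langle v,z(P)\rangle|^2$ is real analytic and not identically zero on the compact connected manifold $\M$. It therefore vanishes only to finite order, and the Weierstrass preparation theorem gives
\begin{equation}\label{smallball}
\int|\langle v,z(P)\rangle|^{-\alpha}\de\nu(P)<\infty\qquad\text{for some }\alpha>0.
\end{equation}

\subsection{Definable sets}
We call a set or a map \emph{definable} if it is definable in the o-minimal structure $\R_{\rm an,exp}$. This class contains the semialgebraic maps and the real exponential, and it is closed under first-order definitions. The group $\Gg$, the orbit $\M$ and the map $(A,P)\mapsto A\cdot P$ are semialgebraic. The map $Y\mapsto e^Y$ on $\mathfrak a$ is definable, by simultaneous diagonalization. We use the following facts \cite{vdD,DM}.
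\begin{itemize}
\item[(D1)] On some interval $(0,\tau_0)$, a definable function on $(0,1)$ is $C^1$, monotone and of constant sign.
\item[(D2)] A definable family of nonempty sets has a definable selection.
\item[(D3)] A definable subset of $\R^k$ either has an interior point or has dimension less than $k$. In the second case its closure has measure zero. A definable map on an open subset of $\R^k$ is locally $C^2$ outside such a set.
\item[(D4)] Definable injections preserve dimension. If all the fibers of a definable surjection have dimension $j$, the dimension of its domain is $j$ plus the dimension of its image.
\end{itemize}
We also use the following consequence of \cite{CLR,CM}.
\begin{itemize}
\item[(D5)] If $\varphi(u,P)$ is semialgebraic and bounded in $P$, then $u\mapsto\int\varphi(u,P)\de\nu(P)$ is definable.
\end{itemize}

\section{The limit of infinite depth and width}\label{sec:limit}

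For $k=1,\dots,pL$, let $X_k(\theta)\in\pp$ be the generator of the $k$-th rotation of $\mathbf U(\theta)$, conjugated by the product of the gates on its left. Then $\partial_k\mathbf U=-\frac i2X_k\mathbf U$. Define two operators on $\pp$ by
\begin{equation}\label{Qbar}
Q(\theta)=\frac1{4L}\sum_{k=1}^{pL}X_k\langle X_k,\cdot\rangle,\qquad
\overline Q=\frac14\sum_{k=1}^p\int_\Gg g\mathbf G_kg^\dagger\,\langle g\mathbf G_kg^\dagger,\cdot\rangle\de g,
\end{equation}
where $\mathrm dg$ is the Haar probability measure. Decompose $\pp$ into its center and its simple ideals $\pp_b$, and write $X_{(b)}$ for the component of $X$ in $\pp_b$. Up to a translation, $\M$ is the product of its projections on the $\pp_b$.

\begin{lem}\label{lem:metric}
The operator $\overline Q$ preserves the center and acts on each $\pp_b$ as a scalar $q_b>0$. Endow $\M$ with the metric $(X,X')=\sum_bq_b^{-1}\langle X_{(b)},X'_{(b)}\rangle$, whose norm we denote by $|\cdot|$. Then
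\[
\nabla h_r=\xi_{H_r},\qquad H_r\coloneqq\overline Q\Big(\sum_jr_jR_{x_j}\Big).
\]
\end{lem}
\begin{proof}
The operator $\overline Q$ is positive semidefinite and commutes with $\Ad\Gg$. The $\pp_b$ are nontrivial, irreducible and pairwise inequivalent representations, so $\overline Q$ preserves the center and is a scalar $q_b\ge0$ on $\pp_b$. If $q_b=0$, all the $\mathbf G_k$ are orthogonal to $\pp_b$, and the rotations act trivially on it. The action of $\Gg$ on $\pp_b$ is then topologically generated by $\mathbf V$ alone, hence commutative. This is impossible for a simple ideal. Finally, for $R\in\pp$ and $X\in T_P\M$ we have $(\xi_{\overline QR},X)=\langle-J_P^2R,X\rangle=\langle R,X\rangle$.
\end{proof}

The equation for $A_t$ in \eqref{ode} has a smooth right-hand side with linear growth, so it has a unique global solution, which lies in $\Gg_{\mathbb C}$. Set
\[
\mu_t=(A_t)_*\nu,\qquad r_t=y-\phi(\mu_t),\qquad s(\mu)^2=\int|\nabla h_{y-\phi(\mu)}|^2\de\mu.
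\]
By \eqref{riccati} and Lemma~\ref{lem:metric}, each curve $P_t=A_t\cdot P$ satisfies
\begin{equation}\label{mf}
\dot P_t=\nabla h_{r_t}(P_t),\qquad\text{and hence}\qquad\frac{\mathrm d}{\mathrm dt}\L(\mu_t)=-s(\mu_t)^2.
\end{equation}
Thus $\mu_t$ is the Wasserstein gradient flow of $\L$ on $\M$.

To compare it with the circuits, we need $Q(\theta)$ to stay close to $\overline Q$ during training, although each $X_k$ may move by a quantity of order one. We combine a martingale bound with a summation by parts. An argument of this kind appears for one qubit in \cite{WL}.

\begin{lem}\label{lem:deep}
Let $\theta_0$ be uniform on $[0,2\pi)^{pL}$.
\begin{itemize}
\item[(i)] There is a random variable $\delta=\delta(\theta_0)$, with $\mathbb P(\delta>u)\le Ce^{-cLu^2}$ for all $u>0$, such that
\[
\|Q(\theta)-\overline Q\|\le\delta\,(1+\|\theta-\theta_0\|_1)\qquad\text{for all }\theta\in\R^{pL}.
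\]
\item[(ii)] The law of $P(\theta_0)$ is within $Ce^{-cL}$ of $\nu$ in total variation.
\end{itemize}
\end{lem}
\begin{proof}
(i) The group acts isometrically on the operators on $\pp$ by $g\star\Gamma=\Ad_g\Gamma\Ad_g^{-1}$. Let $\mathcal Z$ be the orthogonal complement of the invariant operators. Let $\Delta(\vartheta)\in\mathcal Z$ be the difference between the operator $Q$ of a single layer and $\overline Q$. With $g_l=\mathbf B(\vartheta^1)\cdots\mathbf B(\vartheta^l)$,
\[
L\big(Q(\theta)-\overline Q\big)=\sum_{l=1}^Lg_{l-1}\star\Delta(\vartheta^l).
\]
Let $g_l^0$ be the value of $g_l$ at $\theta_0$, and let $\Sigma_l$ be the $l$-th partial sum at $\theta_0$.

The map $\mathcal T\Gamma=\E[\mathbf B(\vartheta)\star\Gamma]$ has no nonzero fixed point in $\mathcal Z$. Indeed, by strict convexity of the norm, a fixed point is fixed by every layer and hence by $\Gg$. So we can define $\Gamma=(1-\mathcal T)^{-1}\E\Delta$. The process $\Sigma_l+g_l^0\star\Gamma$ has the bounded increments
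\[
g_{l-1}^0\star\big(\Delta(\vartheta_0^l)+\mathbf B(\vartheta_0^l)\star\Gamma-\Gamma\big),
\]
whose conditional mean is zero. The maximal Azuma inequality, applied to each coordinate, gives the stated tail bound for $\delta=C(1+\max_l\|\Sigma_l\|)/L$.

For any $\theta$, let $a_l=g_l(g_l^0)^{-1}$. Then $\|a_l-a_{l-1}\|\le C\|\vartheta^l-\vartheta_0^l\|_1$, and
\[
L\big(Q(\theta)-\overline Q\big)=\sum_la_{l-1}\star(\Sigma_l-\Sigma_{l-1})+\sum_lg_{l-1}\star\big(\Delta(\vartheta^l)-\Delta(\vartheta_0^l)\big).
\]
After a summation by parts, the first sum is bounded by $\max_l\|\Sigma_l\|\,(1+C\|\theta-\theta_0\|_1)$. The second is bounded by $C\|\theta-\theta_0\|_1$.

(ii) By (i), for some depth and some $\theta$, the quadratic form of $Q(\theta)$ is positive definite on $\bigoplus_b\pp_b$. The map $\Ad\mathbf U$ is then a submersion to $\Ad\Gg$ at $\theta$. Hence the law of $\Ad\mathbf U$ at that depth dominates a multiple of the Haar measure on a ball. Since $\Ad\Gg$ is compact and connected, some convolution power of the uniform law on a ball has a continuous positive density. So at some fixed depth the law of $\Ad\mathbf U$ dominates $c$ times the Haar measure. Its $j$-th convolution power is then within $(1-c)^j$ of the Haar measure, and further convolutions do not increase this distance.
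\end{proof}

By (ii), the projectors $P(\theta)$ become dense in $\M$ as $L\to\infty$. Thus $\L^*$ is the infimum of $\L(\Theta)$ over $N$, $L$ and $\Theta$.

Along \eqref{flow}, let $P_t^i=P(\theta_t^i)$ and let $\mu_t^N$ be the empirical measure of the $P_t^i$. We also write
\[
r_t^N=y-\phi(\mu_t^N),\qquad\delta_i=\delta(\theta_0^i),\qquad\bar\delta=\frac1N\sum_i\delta_i.
\]
Note that $\E\bar\delta\le CL^{-1/2}$.

\begin{prop}\label{prop:approx}
For every expert $i$ and every $t\ge0$,
\begin{equation}\label{approx}
\big|\dot P_t^i-\nabla h_{r_t^N}(P_t^i)\big|\le C\delta_i\Big(1+\int_0^t|\nabla h_{r_u^N}(P_u^i)|\de u\Big)\,|\nabla h_{r_t^N}(P_t^i)|.
\end{equation}
\end{prop}
\begin{proof}
Omit the indices $i,t$, and let $R=\sum_jr_j^NR_{x_j}$. Since $\partial_kP=\frac12J_PX_k$, equation \eqref{flow} gives
\[
\dot\theta_k=-\frac1{2L}\langle J_PR,X_k\rangle,\qquad\dot P=-J_PQ(\theta)J_PR.
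\]
Lemma~\ref{lem:metric} gives $\nabla h_{r^N}(P)=-J_P\overline QJ_PR$ and $\|J_PR\|\le C|\nabla h_{r^N}(P)|$. In particular $\|\dot\theta\|_1\le C|\nabla h_{r^N}(P)|$, and we conclude by Lemma~\ref{lem:deep}(i).
\end{proof}

\begin{thm}[joint limit]\label{thm:limit}
Assume A\ref{A1}. For every $T>0$ there is a constant $C_T$, uniform for $y$ in bounded sets, such that for all $N$ and $L$
\[
\E\sup_{t\le T}\max_{x\in\X}|F(\Theta_t,x)-F_t(x)|\le C_T\big(N^{-1/2}+L^{-1/2}\big).
\]
Moreover, $\E\sup_{t\le T}\W_2(\mu_t^N,\mu_t)\to0$ as $N,L\to\infty$.
\end{thm}
\begin{proof}
We use the coupling method \cite{Sz}. By Lemma~\ref{lem:deep}(ii), there are independent $\bar P_0^i$ with law $\nu$ and $\mathbb P(\bar P_0^i\ne P_0^i)\le Ce^{-cL}$. Set
\[
\bar P_t^i=A_t\cdot\bar P_0^i,\qquad D_t=\frac1N\sum_i\|P_t^i-\bar P_t^i\|,\qquad\zeta_t=\frac1N\sum_i\varphi(\bar P_t^i)-\int\varphi\de\mu_t.
\]
Here the vector $\varphi(P)$ lists the entries of $P$ and, for later use, the products $(\nabla\phi_j,\nabla\phi_k)(P)$. Both $\zeta_0$ and $\dot\zeta_t$ are averages of independent centered variables, so
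\begin{equation}\label{zeta}
\E\sup_{t\le T}|\zeta_t|\le\frac C{\sqrt N}\Big(1+\int_0^T\max_\M|\nabla h_{r_t}|\de t\Big).
\end{equation}
The residuals are bounded, and $|F(\Theta_t,x)-F_t(x)|\le C(D_t+|\zeta_t|)$ for every $x$. Hence \eqref{mf} and \eqref{approx} give
\[
\dot D_t\le C\big(D_t+|\zeta_t|+(1+t)\bar\delta\big)
\]
for almost every $t$. Gr\"onwall's inequality yields $\E\sup_{t\le T}D_t\le C_T(N^{-1/2}+L^{-1/2})$, and the first claim follows. The second one follows too, because the empirical measure of the $\bar P_0^i$ converges to $\nu$ and the maps $P\mapsto A_t\cdot P$ are uniformly Lipschitz for $t\le T$.
\end{proof}

\section{Global convergence}\label{sec:global}

For $r\in\R^n$, let $\M_r$ be the set of maximizers of $h_r$ on $\M$, and let $\gamma_r=\max h_r-h_r$. Let $\lambda_r$ be the largest eigenvalue of $\hat H_r$, let $\Pi_r$ be its spectral projector, and set $\rho_r(P)=|(1-\Pi_r)z(P)|$.

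\begin{lem}\label{lem:max}
For every $r\in\R^n$ and $P\in\M$,
\begin{equation}\label{gap}
c\,\gamma_r(P)\le\lambda_r-\tr(H_rP)\le C\gamma_r(P).
\end{equation}
In particular $\M_r=\{\rho_r=0\}$. On the open set $\{\rho_r<1\}$, the limit $\pi_r(P)=\lim_{t\to\infty}e^{tH_r}\cdot P$ exists and defines a smooth retraction onto $\M_r$.
\end{lem}
\begin{proof}
The set $\{\rho_r<1\}$ is nonempty, because the vectors $z(P)$ span $W$. By \eqref{plucker}, on this set the limit exists and
\begin{equation}\label{retraction}
z(\pi_r(P))=\Pi_rz(P)/|\Pi_rz(P)|.
\end{equation}
Hence $\max_\M\tr(H_rP)=\lambda_r$. Since $\M$ is a product, $\gamma_r$ is a sum of nonnegative terms, one for each $\pp_b$. The difference $\lambda_r-\tr(H_rP)$ is the sum of the same terms multiplied by $q_b$. This proves \eqref{gap}, and the other claims follow from \eqref{retraction}.
\end{proof}

\begin{prop}\label{prop:length}
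For every $y\in\R^n$, we have $\int_0^\infty s(\mu_t)\de t<\infty$.
\end{prop}
\begin{proof}
For $(g,Y)\in\Gg\times\mathfrak a$, let $\mu_{g,Y}=(ge^Y)_*\nu$. Every $\mu_t$ has this form, because $\nu$ is $\Gg$-invariant. By (D5), both $\L(\mu_{g,Y})$ and $s(\mu_{g,Y})$ are definable functions of $(g,Y)$.

\emph{Step 1: definable curves have finite length.} Let $\tau\mapsto(g(\tau),Y(\tau))$ be definable for small $\tau>0$, where $Y$ may be unbounded. We claim that the speed
\[
v(\tau)=\Big(\int\big|\partial_\tau\big(g(\tau)e^{Y(\tau)}\cdot P\big)\big|^2\de\nu(P)\Big)^{1/2}
\]
is integrable near $0$.

Choose an orthonormal basis of $W$ in which every $\hat Y$, $Y\in\mathfrak a$, is diagonal, and call its entries $\omega_a(Y)$. Let $z_a$ be the coordinates of $z(P)$, and let $\beta_{ab}(\tau)=\omega_a(Y(\tau))-\omega_b(Y(\tau))$. The squared moduli $p_a$ of the coordinates of $z(e^Y\cdot P)$ sum to one and are proportional to $e^{2\omega_a(Y)}|z_a|^2$. Since $Y'$ commutes with $Y$, equations \eqref{riccati} and \eqref{plucker} give
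\[
\|\partial_\tau(e^Y\cdot P)\|^2=\sum_{a,b}p_ap_b\,(\beta_{ab}')^2.
\]
Choose $\alpha\in(0,2)$ such that \eqref{smallball} holds for every basis vector. If $\beta_{ab}\le0$, then almost everywhere
\[
p_ap_b\le\min\{1,p_a/p_b\}\le(p_a/p_b)^{\alpha/2}\le e^{-\alpha|\beta_{ab}|}\,|z_b|^{-\alpha}.
\]
The case $\beta_{ab}\ge0$ is symmetric. Integrating over $P$, we obtain
\[
v\le C\|g'\|+C\sum_{a,b}|\beta_{ab}'|\,e^{-\alpha|\beta_{ab}|/2}.
\]
By (D1), the $\beta_{ab}$ and the bounded real coordinates of $g$ are monotone near $0$. Hence each term on the right is integrable, which proves the claim.

\emph{Step 2: a gradient inequality.} Let $\L_\infty=\lim_t\L(\mu_t)$. If this value is reached in finite time, then $s(\mu_t)=0$ afterwards and we are done. Otherwise, for small $\tau>0$ we can define
\[
\sigma(\tau)=\inf\{s(\mu_{g,Y}):\ \L(\mu_{g,Y})=\L_\infty+\tau\}.
\]
By (D2), there is a definable curve along which $\L=\L_\infty+\tau$ and $s\le\sigma(\tau)+\tau$. The chain rule and the Cauchy--Schwarz inequality give
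\[
1=\frac{\mathrm d\L}{\mathrm d\tau}\le\big(\sigma(\tau)+\tau\big)\,v(\tau).
\]
By Step 1, the function $1/(\sigma(\tau)+\tau)$ is integrable near $0$. By (D1), either $\sigma(\tau)\le\tau$ for all small $\tau$, or $\sigma(\tau)>\tau$ for all small $\tau$. Integrability excludes the first case, so $1/\sigma$ is integrable near $0$. For $t_0$ large, \eqref{mf} now gives
\[
\int_{t_0}^\infty s(\mu_t)\de t=\int_{t_0}^\infty\frac{-\frac{\mathrm d}{\mathrm dt}\L(\mu_t)}{s(\mu_t)}\de t\le\int_0^{\L(\mu_{t_0})-\L_\infty}\frac{\mathrm d\tau}{\sigma(\tau)}<\infty.\qedhere
\]
\end{proof}

\begin{thm}[global convergence]\label{thm:global}
Assume A\ref{A1}. For every training set, the following hold.
\begin{itemize}
\item[(I)] As $t\to\infty$, $\mu_t$ converges to a measure $\mu_\infty$ supported in $\M_{r^*}$, with $\phi(\mu_\infty)=y^*$ and $\L(\mu_\infty)=\L^*$.
\item[(II)] $\E\L(\Theta_t)\to\L^*$ as $\min\{N,L,t\}\to\infty$, uniformly for $y$ in bounded sets.
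\item[(III)] $\E\sup_{t\ge0}\max_j|F(\Theta_t,x_j)-F_t(x_j)|\to0$ as $N,L\to\infty$.
\end{itemize}
\end{thm}
\begin{proof}
(I) By Proposition~\ref{prop:length}, the curve $P_t=A_t\cdot P$ has finite length for $\nu$-almost every $P$, so it has a limit $P_\infty$. Hence $\mu_t$ converges to the law $\mu_\infty$ of $P_\infty$, and $r_t$ converges to $r=y-\phi(\mu_\infty)$.

Consider the linear subspace
\[
W'=\Big\{v\in W:\ \limsup_{t\to\infty}\tfrac1t\log|\hat A_tv|<\lambda_r\Big\}.
\]
We show that $W'\ne W$. Split $\hat A_tv$ into its component $v_1$ in the range of $\Pi_r$ and the orthogonal component $v_2$. Let $\epsilon_t=\|\hat H_{r_t}-\hat H_r\|$, which tends to $0$, and let $\lambda'<\lambda_r$ be an upper bound for the other eigenvalues of $\hat H_r$. Then
\[
\frac{\mathrm d}{\mathrm dt}|v_1|\ge\lambda_r|v_1|-\epsilon_t(|v_1|+|v_2|),\qquad
\frac{\mathrm d}{\mathrm dt}|v_2|\le\lambda'|v_2|+\epsilon_t(|v_1|+|v_2|).
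\]
Choose $t_0$ such that $4\epsilon_t<\lambda_r-\lambda'$ for $t\ge t_0$. After $t_0$ the cone $\{|v_1|\ge|v_2|\}$ is invariant, and inside it $\frac{\mathrm d}{\mathrm dt}\log|v_1|\ge\lambda_r-2\epsilon_t$. Since $\hat A_{t_0}$ is invertible, it maps some $v\ne0$ into the cone, and this $v$ is not in $W'$.

By \eqref{smallball}, applied to a vector orthogonal to $W'$, we have $z(P)\notin W'$ for almost every $P$. On the other hand, \eqref{plucker} gives
\[
\frac{\mathrm d}{\mathrm dt}\log|\hat A_tz(P)|=\tr(H_{r_t}P_t)\longrightarrow\tr(H_rP_\infty).
\]
Therefore $\tr(H_rP_\infty)\ge\lambda_r$, and $P_\infty\in\M_r$ by \eqref{gap}. So $\phi(\mu_\infty)$ maximizes over $\Cc$ the scalar product with $r=y-\phi(\mu_\infty)$. This means that $\phi(\mu_\infty)=y^*$ and $r=r^*$.

(II) The functions $y\mapsto\L(\mu_T)-\L^*$ are continuous and decrease to $0$ as $T\to\infty$. By Dini's theorem, the convergence is uniform on compact sets. For $t\ge T$, the monotonicity of the loss and Theorem~\ref{thm:limit} give
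\[
\L^*\le\E\L(\Theta_t)\le\E\L(\Theta_T)\le\L(\mu_T)+C_T\big(N^{-1/2}+L^{-1/2}\big).
\]
It suffices to take $T$ large, and then $N$ and $L$ large.

(III) Every $v\in\Cc$ satisfies $\frac12|v-y^*|^2\le\frac12|y-v|^2-\L^*$. Hence, for all $t\ge T$,
\[
|\phi(\mu_t^N)-\phi(\mu_t)|\le\sqrt{2(\L(\Theta_T)-\L^*)}+\sqrt{2(\L(\mu_T)-\L^*)}.
\]
We conclude as in (II), using Theorem~\ref{thm:limit} on $[0,T]$.
\end{proof}

\section{Time-uniform propagation of chaos}\label{sec:uniform}

The loss can have many minimizers, which make different predictions outside the training set. To obtain a time-uniform statement for all the inputs, we must exclude a slow drift of the finite mixture along them.

Let $\Cc_r$ be the convex hull of $\phi(\M_r)$, and let $E_r\subset\R^n$ be the linear subspace parallel to its affine hull. We first show that, for almost all labels, the limiting kernel is nondegenerate in the directions of $E_{r^*}$.

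\begin{lem}\label{lem:generic}
There is a closed set $\mathcal N\subset\R^n$ of measure zero such that every $y\notin\mathcal N$ has the following properties.
\begin{itemize}
\item[(i)] $\int|\nabla(h_u\circ\pi_{r^*})|^2\de\mu_\infty>0$ for every $u\in E_{r^*}\setminus\{0\}$.
\item[(ii)] For $y'$ near $y$, the number of distinct eigenvalues of $\hat H_{r^*(y')}$ is constant. These eigenvalues, their spectral projectors and the subspace $E_{r^*(y')}$ are $C^2$ functions of $y'$.
\end{itemize}
\end{lem}
\begin{proof}
The objects in (ii) are definable functions of $y'$, so (ii) follows from (D3). It remains to show that (i) holds outside a definable set of dimension less than $n$.

\emph{Step 1: the form of $\mu_\infty$.} Write $\mu_k=(g_ke^{Y_k})_*\nu$ for $k\in\mathbb N$, and use the basis of $W$ from the proof of Proposition~\ref{prop:length}. Along a subsequence, $g_k\to g$ and $e^{\hat Y_k}/\|e^{\hat Y_k}\|$ converges to a nonzero diagonal matrix. Let $S$ be the set of indices of its nonzero entries, and let $1_S$ be the corresponding coordinate projector.

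For $a,b\in S$, the differences $\omega_a(Y_k)-\omega_b(Y_k)$ converge. The range of a linear map is closed, so their limits equal $\omega_a(Y)-\omega_b(Y)$ for some $Y\in\mathfrak a$. For almost every $P$, the sequence $e^{Y_k-Y}\cdot P$ then converges to the point of $\M$ whose vector $z$ is proportional to $1_Sz(P)$. Let $\nu_S$ be the law of this point. We have proved that
\begin{equation}\label{boundary}
\mu_\infty=(ge^Y)_*\nu_S.
\end{equation}
There are finitely many measures $\nu_S$, and each is the image of $\nu$ under a semialgebraic map.

\emph{Step 2: a fixed residual.} Call a measure of the form \eqref{boundary} \emph{$r$-degenerate} if it is supported in $\M_r$ and $\nabla(h_u\circ\pi_r)$ vanishes on its support for some $u\in E_r\setminus\{0\}$. Let $\mathcal B_r\subset\Cc_r$ be the set of values of $\phi$ on such measures. By (D5), the family $(\mathcal B_r)_r$ is definable.

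We claim that $\mathcal B_r$ has no interior point in the affine hull of $\Cc_r$. Suppose that it has one. By (D2) and (D3), on some relatively open set there are a fixed $S$ and a $C^1$ map $v\mapsto A(v)\in\Gg_{\mathbb C}$ such that $A(v)_*\nu_S$ is $r$-degenerate and $\phi(A(v)_*\nu_S)=v$. Fix a point $v_0$ of this set, and let $u$ be the corresponding vector of $E_r\setminus\{0\}$. For $v$ near $v_0$,
\[
u\cdot v=\int(h_u\circ\pi_r)\big(A(v)\cdot P\big)\de\nu_S(P).
\]
The derivative at $v_0$ in the direction $u$ is $|u|^2$ on the left and $0$ on the right. This contradiction proves the claim.

\emph{Step 3: all residuals.} The map $(r,v)\mapsto r+v$ is injective on $\{(r,v):v\in\Cc_r\}$, because $v$ is the point of $\Cc$ closest to $r+v$. By (D4), for every $j$ the set $\{r:\dim\Cc_r=j\}$ has dimension at most $n-j$. Over this set, each $\mathcal B_r$ is empty or has dimension less than $j$. Hence $\{r+v:v\in\mathcal B_r\}$ has dimension less than $n$. If (i) fails, then $y=r^*+y^*$ belongs to this set, by Theorem~\ref{thm:global}(I) and \eqref{boundary}.
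\end{proof}

For the rest of the section we fix $y\notin\mathcal N$, together with its limit $\mu_\infty$, and we write $\M^*=\M_{r^*(y)}$. For other labels $y'$ and a probability measure $\mu$, set
\[
w=y'-\phi(\mu)-r^*(y'),\qquad\mathcal E(y',\mu)=\tfrac12|y'-\phi(\mu)|^2-\tfrac12|r^*(y')|^2.
\]
Expanding the square gives
\begin{equation}\label{excess}
\mathcal E(y',\mu)=\tfrac12|w|^2+\int\gamma_{r^*(y')}\de\mu.
\end{equation}

\begin{lem}\label{lem:PL}
There is $\epsilon_0>0$ with the following property. If $|y'-y|\le\epsilon_0$, $\W_1(\mu,\mu_\infty)\le\epsilon_0$ and $\supp\mu$ lies within distance $\epsilon_0$ of $\M^*$, then
\[
\mathcal E(y',\mu)\le Cs^2,\qquad s^2\coloneqq\int|\nabla h_{y'-\phi(\mu)}|^2\de\mu.
\]
\end{lem}
\begin{proof}
Let $r=r^*(y')$, and drop the index $r$ from $\pi$, $\rho$, $\gamma$ and $E$. By Lemma~\ref{lem:generic}(ii) and \eqref{retraction}, all the constants below are uniform in $y'$. By Lemma~\ref{lem:max}, we have $c\rho^2\le\gamma\le C\rho^2$, and $P$ is within distance $C\rho(P)$ of $\pi(P)$. Set
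\[
\Xi^2=|w|^2+\int\rho^2\de\mu.
\]
Both $\Xi$ and the values of $\rho$ on $\supp\mu$ are $O(\epsilon_0)$. By \eqref{excess}, it suffices to prove $\Xi\le Cs$. We test $\nabla h_{r+w}$ against two vector fields.

\emph{Tangential direction.} Let $\chi_u=\nabla(h_u\circ\pi)$, and let $w_E$ be the projection of $w$ on $E$. Since $h_{w-w_E}$ is constant on $\M_r$, we have $\chi_w=\chi_{w_E}$. Since $\pi$ is constant along the flow of $\nabla h_r$, we have $(\nabla h_r,\chi_u)=0$.

At a point of $\M_r$, the differential of $\pi$ is the limit of $e^{t\operatorname{Hess}h_r}$, so it is an orthogonal projection. Thus $(\nabla h_w,\chi_u)=(\chi_w,\chi_u)$ on $\M_r$, and nearby the two sides differ by $O(\rho|w||u|)$. By Lemma~\ref{lem:generic} and continuity, $\int|\chi_u|^2\de\mu\ge c|u|^2$ for $u\in E$ if $\epsilon_0$ is small. Hence
\[
Cs|w_E|\ge\int(\nabla h_{r+w},\chi_{w_E})\de\mu\ge c|w_E|^2-C\Xi^2|w_E|,
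\]
and therefore
\begin{equation}\label{wE}
|w_E|\le C(s+\Xi^2).
\end{equation}

\emph{Normal direction.} Let $\chi(P)$ be the initial velocity of the short geodesic that goes from $P$ to $\pi(P)$ in unit time. Since $\gamma$ and its differential vanish at $\pi(P)$, Taylor's formula along this geodesic gives
\[
\mathrm dh_r(\chi)=2\gamma+O(\rho^3)\ge c\rho^2,\qquad\mathrm d\phi(\chi)=\phi\circ\pi-\phi+O(\rho^2).
\]
Write $\int(\phi\circ\pi-\phi)\de\mu=w+u$. Then $|u|\le C\Xi$. Moreover $u=\int\phi\circ\pi\de\mu-(y'-r)$ is a difference of two points of $\Cc_r$, so $u\in E$. It follows that
\[
Cs\,\Xi\ge\int(\nabla h_{r+w},\chi)\de\mu\ge c\int\rho^2\de\mu+|w|^2-C|w_E|\,\Xi-C\Xi^3.
\]
With \eqref{wE}, this gives $c\,\Xi^2\le Cs\,\Xi+C\Xi^3$. For $\epsilon_0$ small, the last term is absorbed by the left-hand side.
\end{proof}

Lemma~\ref{lem:PL} does not apply directly to the finite mixture, because a small fraction of the experts may be far from $\M^*$. We treat them as a time-dependent perturbation of the labels.

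\begin{lem}\label{lem:trap}
There are $\eta,C_0>0$ such that for every $\epsilon>0$ there is $\epsilon'>0$ with the following property. For any $N$ and $T<T'\le\infty$, let $P^1,\dots,P^N:[T,T')\to\M$ be $C^1$ curves, with empirical measure $\mu_t^N$ and residual $r_t^N=y-\phi(\mu_t^N)$. Suppose that
\begin{equation}\label{traphyp}
\W_1(\mu_T^N,\mu_\infty)\le\epsilon',\qquad|\dot P^i-\nabla h_{r^N}(P^i)|\le\eta\,|\nabla h_{r^N}(P^i)|\quad\text{for all }i.
\end{equation}
Then the numbers $\ell_i=\int_T^{T'}|\nabla h_{r^N}(P^i)|\de t$ satisfy $\max_i\ell_i\le C_0$ and $\frac1N\sum_i\ell_i\le\epsilon$.
\end{lem}
\begin{proof}
\emph{Step 1: a Lipschitz Lyapunov function.} For $y'$ near $y$, let $\lambda_1>\dots>\lambda_k$ be the distinct eigenvalues of $\hat H=\hat H_{r^*(y')}$. For $b<k$, let $\Pi^b$ be the spectral projector of $\{\lambda_1,\dots,\lambda_b\}$. Define
\[
\alpha_b=\arccos|\Pi^bz(P)|,\qquad\Lambda(y',P)=\sum_{b<k}\alpha_b.
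\]
The angle $\alpha_b$ is the Fubini--Study distance from $z(P)$ to the range of $\Pi^b$. By Lemma~\ref{lem:generic}(ii), $\Lambda$ is therefore Lipschitz in $(y',P)$. It is bounded and nonnegative, and $\Lambda(y,\cdot)$ vanishes on $\M^*$.

Along $e^{tH}\cdot P$, equation \eqref{plucker} gives $\tan\alpha_b(t)\le e^{-(\lambda_b-\lambda_{b+1})t}\tan\alpha_b(0)$, and the values $0$ and $\pi/2$ of $\alpha_b$ are preserved. Moreover $\hat H=\lambda_k+\sum_b(\lambda_b-\lambda_{b+1})\Pi^b$, and the standard deviation is subadditive. So along the flow of $\nabla h_{r^*(y')}$,
\begin{equation}\label{lyap}
\dot\Lambda\le-\sum_b(\lambda_b-\lambda_{b+1})\sin\alpha_b\cos\alpha_b\le-\Var_z(\hat H)^{1/2}\le-c\,|\nabla h_{r^*(y')}|.
\end{equation}
This holds on the whole of $\M$, including the neighborhoods of the saddle points.

\emph{Step 2: splitting the experts.} Below, $o(1)$ denotes a quantity that tends to $0$ with $\epsilon'$, uniformly in everything else. Call an expert \emph{good} if $P_T^i$ is within $\sqrt{\epsilon'}$ of $\M^*$, and \emph{bad} otherwise. By Markov's inequality, the fraction $\beta$ of bad experts is at most $\sqrt{\epsilon'}$. Let $\mu_t'$ be the empirical measure of the good experts, and let
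\[
y_t'=\frac1{1-\beta}\Big(y-\frac1N\sum_{i\text{ bad}}\phi(P_t^i)\Big).
\]
Let $w_t$ and $\mathcal E_t$ be the values of $w$ and $\mathcal E$ at $(y_t',\mu_t')$. Then
\[
r_t^N=(1-\beta)\big(y_t'-\phi(\mu_t')\big)=(1-\beta)\big(r^*(y_t')+w_t\big).
\]
At time $T$, the three distances in the hypotheses of Lemma~\ref{lem:PL} are $o(1)$, and so is $\mathcal E_T$.

\emph{Step 3: closing the estimates.} Consider a compact interval starting at $T$ on which $(y_t',\mu_t')$ satisfies those hypotheses. Take all the integrals, including the $\ell_i$, over this interval, and let $I=\int|\dot y_t'|\de t$.

The gradient of $\mathcal E$ with respect to $y'$ is $w$. By \eqref{traphyp}, Lemma~\ref{lem:PL} and \eqref{excess},
\[
\dot{\mathcal E}_t\le-(1-\beta)(1-\eta)s^2+|w_t||\dot y_t'|\le-c\,\mathcal E_t+\sqrt{2\mathcal E_t}\,|\dot y_t'|.
\]
Integrating the resulting linear inequality for $\sqrt{\mathcal E_t}$, we obtain
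\begin{equation}\label{intw}
\int|w_t|\de t\le C\big(\sqrt{\mathcal E_T}+I\big).
\end{equation}

For every expert, good or bad, $\dot P^i$ differs from $(1-\beta)\nabla h_{r^*(y')}(P^i)$ by at most $\eta|\nabla h_{r^*(y')}(P^i)|+C|w|$. Fix $\eta$ small. Then \eqref{lyap} and the Lipschitz property of $\Lambda$ give, for almost every $t$,
\[
\frac{\mathrm d}{\mathrm dt}\Lambda(y_t',P_t^i)\le-c\,|\nabla h_{r^*(y_t')}(P_t^i)|+C|w_t|+C|\dot y_t'|.
\]
Together with \eqref{intw}, this yields
\begin{equation}\label{elli}
\ell_i\le C\big(\Lambda(y_T',P_T^i)+\sqrt{\mathcal E_T}+I\big).
\end{equation}

By the definition of $y'$, we have $I\le C\beta\max_i\ell_i\le C\beta(1+I)$. Hence $I=o(1)$. Now \eqref{elli} gives $\ell_i\le C_0$ for all the experts, and $\ell_i=o(1)$ for the good ones. So the three distances in Lemma~\ref{lem:PL} stay $o(1)$. By continuity, its hypotheses hold on all of $[T,T')$. Finally, $\frac1N\sum_i\ell_i\le o(1)+\beta C_0=o(1)$.
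\end{proof}

\begin{thm}[time-uniform limit]\label{thm:uniform}
Assume A\ref{A1}, and let $y$ lie outside the closed null set $\mathcal N$ of Lemma~\ref{lem:generic}.
\begin{itemize}
\item[(I)] If $N,L\to\infty$ with $\log N=o(L)$, then $\E\sup_{t\ge0}\W_2(\mu_t^N,\mu_t)\to0$. In particular, $\E\sup_{t\ge0}\max_{x\in\X}|F(\Theta_t,x)-F_t(x)|\to0$.
\item[(II)] If $y^*$ lies in the relative interior of $\Cc$, then $\L(\mu_t)-\L^*\le Ce^{-ct}$, and for all $N$ and $L$
\[
\E\sup_{t\ge0}\max_{x\in\X}|F(\Theta_t,x)-F_t(x)|\le C\big(N^{-1/2}+L^{-1/2}\big).
\]
\end{itemize}
\end{thm}
\begin{proof}
(I) Given $\epsilon>0$, take $\epsilon'\le\epsilon$ from Lemma~\ref{lem:trap}. Choose $T$ such that $\W_1(\mu_t,\mu_\infty)\le\epsilon'/2$ for $t\ge T$. By Theorem~\ref{thm:limit}, with probability tending to one we have $\W_1(\mu_t^N,\mu_t)\le\epsilon'/2$ for all $t\le T$.

The part of the integral in \eqref{approx} up to time $T$ is at most $CT$. Hence there is $u>0$, depending on $T$, with the following property: if $\max_i\delta_i\le u$, the second condition in \eqref{traphyp} holds after time $T$ as long as all the $\ell_i$ are at most $C_0+1$. By Lemma~\ref{lem:deep},
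\[
\mathbb P\big(\max_i\delta_i>u\big)\le CNe^{-cLu^2}\longrightarrow0.
\]
On the intersection of the two good events, Lemma~\ref{lem:trap} shows that no $\ell_i$ ever exceeds $C_0$, so the lemma applies with $T'=\infty$. It gives $\W_1(\mu_t^N,\mu_T^N)\le2\epsilon$ for all $t\ge T$. Therefore $\sup_{t\ge0}\W_1(\mu_t^N,\mu_t)\le4\epsilon$ with probability tending to one. Since $\M$ is compact, the claim follows.

(II) In this case $h_{r^*}$ is constant on $\M$. So $\M^*=\M$, the map $\pi_{r^*}$ is the identity, and $E=E_{r^*}$ is parallel to the affine hull of $\Cc$. The vectors $w_t=r_t-r^*$ and $w_t^N=r_t^N-r^*$ lie in $E$, and they can replace the residuals in \eqref{mf} and \eqref{approx}.

Let $K_t$ be the matrix with entries $\int(\nabla\phi_j,\nabla\phi_k)\de\mu_t$. It is positive definite on $E$ for finite $t$, because $\mu_t$ has full support, and for $t=\infty$ by Lemma~\ref{lem:generic}(i). By continuity, $K_t\ge\kappa>0$ on $E$ for all $t$. Since $\dot w_t=-K_tw_t$, we get $|w_t|\le Ce^{-\kappa t}$, and \eqref{excess} proves the first claim.

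Use the coupling of Theorem~\ref{thm:limit}, and set $\Omega=D_0+\sup_{t\ge0}|\zeta_t|+\bar\delta$. By \eqref{zeta} with $T=\infty$, we have $\E\Omega\le C(N^{-1/2}+L^{-1/2})$. It suffices to prove that $\sup_tD_t\le C\Omega$. Since $D_t$ is bounded, we may assume that $\Omega$ is smaller than a fixed constant.

Let $C_1=1+\operatorname{diam}\Cc$. As long as $|w_t^N|\le C_1e^{-\kappa t/2}$, the integral in \eqref{approx} is bounded by a constant, and so
\begin{equation}\label{wN}
|\dot w_t^N+K_tw_t^N|\le C(D_t+\Omega)\,|w_t^N|.
\end{equation}
Consequently, for almost every such $t$,
\begin{align*}
\frac{\mathrm d}{\mathrm dt}|w_t^N-w_t|&\le-\kappa|w_t^N-w_t|+Ce^{-\kappa t/2}(D_t+\Omega),\\
\dot D_t&\le C_2|w_t^N-w_t|+Ce^{-\kappa t/2}(D_t+\Omega).
\end{align*}
Gr\"onwall's inequality, applied to $D_t+(C_2/\kappa)|w_t^N-w_t|$, gives $D_t\le C\Omega$. For $\Omega$ small, \eqref{wN} then gives $|w_t^N|\le|w_0^N|e^{-\kappa t/2}<C_1e^{-\kappa t/2}$. By continuity, these bounds hold for all $t$.
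\end{proof}

\section{Learning with deep quantum experts}\label{sec:examples}

Let the generators be the Pauli strings $X_a$, $Z_a$ and $Z_aZ_{a+1}$, which generate $\mathfrak{su}(2^m)$, and let $V=V_{\rm in}=1$. The input selects the measured observable $\O_x$. The group $\Gg$ is connected and A\ref{A1}(a) holds. The orbit $\M$ is the space of pure states, and the measures on $\M$ generate the functions $F_\sigma(x)=\tr(\O_x\sigma)$, where $\sigma$ is any density matrix.

Theorem~\ref{thm:global} implies that gradient flow learns states from a number of examples linear in $m$, as empirical risk minimization does in Aaronson's theorem \cite{Aar}. Let the training examples be independent samples from a law on $\X\times[-1,1]$, and let $\mathcal R(F)=\E(F(x)-y)^2$ be the risk under that law.

\begin{cor}\label{cor:learn}
For this architecture and every $n$, there is $M$ such that, for all $N,L,t\ge M$ and every law of the data,
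\[
\E\,\mathcal R\big(F(\Theta_t,\cdot)\big)\le\min_\sigma\mathcal R(F_\sigma)+10\sqrt{m/n}.
\]
\end{cor}
\begin{proof}
For independent random signs $\varepsilon_j$, the expected largest eigenvalue of $\sum_j\varepsilon_j\O_{x_j}$ is at most $\sqrt{2nm\log2}$ \cite{Tropp}. The squared error is $4$-Lipschitz in the prediction. By symmetrization and contraction \cite{MRT}, the expected supremum over $\sigma$ of the true risk minus the empirical risk is at most $8\sqrt{2m\log2/n}<9.5\sqrt{m/n}$. There are finitely many choices of the training inputs, and the labels are bounded. So Theorem~\ref{thm:global}(II) makes the expected optimization error smaller than $0.5\sqrt{m/n}$ for $M$ large.
\end{proof}

This behavior is not available in the lazy regime, by a standard dimension argument \cite{KMS}. Let $x$ be uniform on $\X=\{0,1\}^m\setminus\{0\}$, and let $\O_x=\bigotimes_aZ^{x_a}$. The basis state $|b\rangle$ generates the labels $(-1)^{b\cdot x}$. For $b$ uniform, these form a random vector of $\R^\X$ with mean zero and identity covariance. The predictor of any fixed kernel lies in an affine subspace of dimension at most $n$ that does not depend on the labels. Its risk, averaged over $b$, is therefore at least $1-n/(2^m-1)$. The mixture needs only $O(m/\epsilon^2)$ examples to reach risk $\epsilon$. This comparison concerns the number of examples, since we do not bound $M$.

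The next two examples show that global convergence can fail for a single expert, and that it can fail without A\ref{A1}.

\begin{ex}\label{ex:width}
Take the architecture above with $m=1$ and $N=1$. Use three examples with $\O_x=X$ and label $0$, three with $\O_x=Y$ and label $0$, and one with $\O_x=Z$ and label $1$. If $v$ is the expectation of $Z$, the loss is $2-v-v^2$. It vanishes at $v=1$ and is increasing on $[-1,-\frac12]$. An expert that starts with $v<-\frac12$ therefore has loss at least $2$ forever. By Lemma~\ref{lem:deep}(ii), the probability of this event tends to $\frac14$ as $L\to\infty$. For the same data, Theorem~\ref{thm:global} shows that the loss vanishes as $N,L,t\to\infty$.
\end{ex}

\begin{ex}\label{ex:A1}
Take two qubits, the generators $Y_1$ and $Y_2$, no fixed gates, and $\O=\frac16(4Z_1Z_2+Z_1+Z_2)$. Use one example with label $1$. If $a$ and $b$ are the total angles on the two qubits, then $f=\frac16(4\cos a\cos b+\cos a+\cos b)$. The maximum of $f$ is $1$, and $(\pi,\pi)$ is a strict local maximum with value $\frac13$. The residual is nonnegative, so $f$ is nondecreasing along the trajectory of each expert. With a fixed positive probability, an expert therefore starts near $(\pi,\pi)$ and stays there. The expected loss is bounded away from zero for all $N$, $L$ and $t$, although the label can be fitted.
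\end{ex}

\section{Conclusions}\label{sec:concl}
For layered quantum experts satisfying A\ref{A1}, we have identified the joint limit of infinite depth and width. The training reduces to the matrix equation \eqref{ode}, and it reaches a global minimum for every training set. For almost all labels the limit is also uniform in time, provided that $\log N=o(L)$ or that the best fit is interior. For these architectures, this answers the questions of \cite{MPD} on growing depth and infinite time, in terms of the generated function and of the law of the projectors $P(\theta)$.

Several questions remain open.
\begin{itemize}
\item How do the required depth, width and time grow with the number of qubits? The proof of Proposition~\ref{prop:length} gives no effective rate.
\item Does Theorem~\ref{thm:global} hold for every observable in $\pp$? If the observable has more than two eigenvalues and A\ref{A1}(a) fails, our linearization does not apply.
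\item Can the exceptional set $\mathcal N$ and the condition $\log N=o(L)$ be removed from Theorem~\ref{thm:uniform}(I)? By Theorem~\ref{thm:global}(III), neither is needed on the training inputs.
\end{itemize}

\end{document}
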